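# Exact error rates and an end correction for the averaged isotonic method in bioassay

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonparametric adaptive method (NAM) of Bhattacharya and Lin estimates a dose-response curve $F$ and its inverse by averaging isotonic MLEs over $r$ interleaved groups of dosages. We study it for $m$ equidistant dosages with $n$ subjects each, $N=mn$, assuming that $F'$ is positive and Lipschitz and imposing no relation between $m$ and $n$. If, in addition, $F$ is a nonlinear $C^2$ curve with $0<F(0)<F(1)<1$ and $m/r$ is large, we find the exact order of the MISE (mean integrated squared error) of both estimates. The rate $N^{-4/5}$ is then attainable precisely when $n^{1/4}\lesssim m\lesssim n^{2/3}$. The loss for larger $m$ occurs at the ends of the dose range. Linear extrapolation there, with an explicit $r$, gives MISE $O(m^{-4}+N^{-4/5})$ for $F$ and $F^{-1}$, for all $m$ and $n$. Finally, if $m/n^{1/4}\to\infty$ and $r$ is suitably chosen, the studentized NAM estimate of an interior effective dosage is asymptotically standard Normal without bias correction, at rates arbitrarily close to $N^{2/5}$.

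**Keywords**

Monotone dose-response curve; effective dosage; isotonic regression; boundary effect; mean integrated squared error; asymptotic normality

## 1. Introduction

Risk assessment relies on estimates of the dosage at which a given fraction of a population responds. Laboratory experiments often place many subjects at each of a few dosages, while environmental studies may have one subject per exposure level. In this article we determine how the averaging method of Bhattacharya and Lin (2010) behaves over this whole range of designs.

Let $F(x)$ be the probability of response at dosage $x\in[0,1]$, with $F$ increasing. The *effective dosage* is

$$\zeta_p=F^{-1}(p),\qquad F(0)\le p\le F(1).\tag{1.1}$$

For any nondecreasing function on $[0,1]$, the inverse at $p$ means the infimum of the points where the function is at least $p$, or $1$ if there are none. At each dosage $x_i=(i-1)d$, $1\le i\le m$, where $d=1/(m-1)$, we observe the proportion $\hat p_i$ of responses among $n$ subjects. The $N=mn$ responses are independent.

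Given a set of dosages $t_1<t_2<\cdots$, let $\mathrm{Av}(a,b)$ be the average of the proportions at $t_a,\dots,t_b$. The isotonic MLE of $F(t_i)$ is

$$T_i=\max_{a\le i}\min_{b\ge i}\mathrm{Av}(a,b)=\min_{b\ge i}\max_{a\le i}\mathrm{Av}(a,b)\tag{1.2}$$

(Ayer et al. (1955), Barlow et al. (1972)). The $T_i$ are also the slopes of the greatest convex minorant of the cumulative sums. The two ends of the block of equal fitted values containing $i$ form a saddle point in (1.2).

For $1\le r\le m-1$, the NAM uses the groups

$$[\text{Group } j]:\quad \{x_1,x_m\}\cup\{x_i: i\equiv j \bmod r\},\qquad j=1,\dots,r.\tag{1.3}$$

Let $\tilde F_j$ be the linear interpolant of the fit (1.2) to Group $j$, and let $\tilde\zeta_{p,j}=\tilde F_j^{-1}(p)$. The *NAM estimates* are

$$\tilde F=\frac1r\sum_{j=1}^r\tilde F_j,\qquad \tilde\zeta_p=\frac1r\sum_{j=1}^r\tilde\zeta_{p,j}.\tag{1.4}$$

The MISE of an estimate of $F$ is taken over $[0,1]$, and that of an estimate of $F^{-1}$ over $[F(0),F(1)]$.

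Building on Bhattacharya and Kong (2007), Bhattacharya and Lin (2010) state the optimal rate $N^{-4/5}$ for $\tilde F$ when $n^{1/4}\lesssim m=o(n^{3/2}/(\log n)^{5/2})$, and for $\tilde\zeta$ when $n^{1/4}\lesssim m\lesssim n^{2/3}$. Their Normal approximation centered at $\zeta_p$ requires $m=o(n^{2/3}/\log\log n)$. Their proofs work on the event that no proportions are pooled, which forces $n\to\infty$. For numerical comparisons see Bhattacharya and Lin (2013).

The closest later results concern interior points and one observation per design point. Banerjee et al. (2019) average isotonic estimates over random subsamples and obtain the rate $N^{3/8}$ for the inverse. Dai et al. (2020) bound the bias of an isotonic fit to $M$ observations by $M^{-2/3}(\log M)^{10/3}$, for a smooth, strictly increasing mean and variances bounded below. For a single fit, Tang et al. (2012) describe the transition from Normal to cube-root limits as a grid is refined, and Kulikov and Lopuhaä (2006) study the boundary behavior of monotone density estimates. Kernel smoothing is known to give $N^{-4/5}$ rates (Müller and Schmitt (1988), Dette et al. (2005), Groeneboom et al. (2010)). Our concern is what averaging isotonic fits can and cannot achieve.

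**Remark 1.1.** All the groups (1.3) contain $\hat p_1$ and $\hat p_m$, so averaging does not reduce the errors of these two proportions. Bhattacharya and Lin (2010) treat the groups as disjoint in their asymptotics. This is harmless at interior points, but it changes the MISE. We show that their Theorem 2.1(b), read for the groups (1.3) and the whole interval $[0,1]$, fails in general when $m/n^{2/3}\to\infty$ (Remark 2.2).

The results are in Section 2. All of them assume that $F'$ is positive and Lipschitz. Theorems 2.1 and 2.2 bound the MISEs of $\tilde F$ and $\tilde\zeta$ as functions of $(m,n,r)$. The bounds are of exact order for nonlinear $C^2$ curves with $0<F(0)<F(1)<1$, once $m/r$ is large. For such curves and $n=1$, the best MISEs have orders $N^{-3/4}(\log N)^{1/4}$ and $N^{-3/4}$. The same theorems show that a correction at the two ends gives $O(m^{-4}+N^{-4/5})$ for all $m$ and $n$. Theorem 2.3 gives a studentized Normal limit for $\tilde\zeta_p$ at interior $p$, with no upper restriction on $m$. It rests on the fact that the biases of the individual $\tilde\zeta_{p,j}$ largely cancel because the groups are interleaved.

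## 2. Asymptotic Behavior

We assume throughout that $m\ge2$, $n\ge1$, and

**(H)** $F$ is differentiable on $[0,1]$, $f=F'\ge\theta>0$, and $|f(x)-f(y)|\le B|x-y|$.

Then $f\le\Theta:=1+B$. Put

$$\delta=rd,\qquad k=1/\delta,\qquad M=nk,\qquad h=\max(\delta,M^{-1/3}),\qquad \sigma=(Mh)^{-1/2}.\tag{2.1}$$

A group has spacing $\delta$, about $k$ dosages and about $M$ subjects. The number $h$ acts as a bandwidth, and $\sigma$ is the size of the random error of one group. Checking the two cases in the definition of $h$ gives

$$\sigma=\min(n^{-1/2},M^{-1/3}),\quad \max(\sigma,\delta)=h\le k^{-1/3},\quad M^{-2/3}\le h\sigma,\quad \sigma^2/r\asymp 1/(Nh).\tag{2.2}$$

Write $\bar x=\min(x,1-x)$, and $\|\cdot\|_q$ for the $L^q(P)$ norm. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, never depend on $m,n,r$. In upper bounds they depend only on $\theta$, $B$ and the moment order $q$, unless stated otherwise. In lower bounds they may depend on $F$.

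The *end-corrected NAM estimate* $\hat F$ is defined as follows. Let $w=\min(h^{4/5},1/4)$, and keep $\tilde F$ on $[w,1-w]$. On $[0,w]$ use the straight line that agrees with $\tilde F$ at $w$ and $2w$, and proceed symmetrically on $[1-w,1]$. Truncate the result to $[0,1]$. Then $\hat F$ is continuous and nondecreasing. Put $\hat\zeta_p=\hat F^{-1}(p)$ and

$$r^*=\max\big\{1,\ \lfloor\min(mN^{-1/5},N^{2/5})\rfloor\big\}.\tag{2.3}$$

**Theorem 2.1.** *Assume (H).*

*(a) For all $m,n,r$,*

$$MISE(\tilde F)\lesssim \frac1{k^4}+\frac1{Nh}+\frac{\log(2+k^2/n)}{nk}.\tag{2.4}$$

*(b) If $F(0)>0$, and $F''$ is continuous and not identically zero, then the reverse inequality holds for all $k\ge k_0(F)$.*

*(c) For all $m,n,r$, $MISE(\hat F)\lesssim h^4+1/(Nh)$. With $r=r^*$,*

$$MISE(\hat F)\lesssim m^{-4}+N^{-4/5}.$$

*Proof.* The upper bounds are trivial for bounded $k$, so we take $k$ large. Steps 1–3 contain estimates used in all three theorems.

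*Step 1: one group.* Let $S_l$ be partial sums of independent centered binomial proportions, each based on $n$ trials and of variance at most $V$. For $q\ge2$, $l_0\ge1$ and $\lambda>0$,

$$\Big\|\sup_{l\ge l_0}\frac{|S_l|}{l}\Big\|_q\lesssim (nl_0)^{-1/2},\qquad E\sup_{l\ge0}\big(|S_l|-\lambda l^2\big)\lesssim V^{2/3}\lambda^{-1/3}.\tag{2.5}$$

The first bound follows from $\|S_l\|_q\lesssim(l/n)^{1/2}$ and Doob's inequality on dyadic blocks. For the second, put $l_1=(t/\lambda)^{1/2}$ and apply Kolmogorov's inequality on $[0,l_1]$ and on each $[2^il_1,2^{i+1}l_1]$. The supremum exceeds $t$ with probability at most $CV\lambda^{-1/2}t^{-3/2}$, and we integrate over $t$.

Let $F_j$ be the linear interpolant of $F$ at the dosages $t_1<t_2<\cdots$ of Group $j$, and let $z_j(p)=F_j^{-1}(p)$. The slopes of $F_j$ lie in $[\theta,\Theta]$, and $|F_j-F|+|z_j(p)-\zeta_p|\lesssim\delta^2$.

Let $\ell=\lceil h/\delta\rceil$, so that $(\ell-1)\delta\le\sigma$ and $n\ell\asymp\sigma^{-2}$. In (1.2) take $b=i+\ell-1$, or the last index if that is smaller. Each $\mathrm{Av}(a,b)$ with $a\le i$ has mean at most $F(t_i)+\Theta\sigma$ and involves at least $\min\{\ell,(1-t_i+\delta)/\delta\}$ dosages. By (2.5), interpolation and symmetry,

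$$\begin{aligned}\|(\tilde F_j(x)-F_j(x))_+\|_q&\lesssim\sigma+\{M(1-x+\delta)\}^{-1/2},\\ \|(F_j(x)-\tilde F_j(x))_+\|_q&\lesssim\sigma+\{M(x+\delta)\}^{-1/2}.\end{aligned}\tag{2.6}$$

If $\tilde\zeta_{p,j}>z_j(p)+t$, then $F_j-\tilde F_j\ge\theta t$ at the point $x=z_j(p)+t$. For $t\ge\sigma$ we have $x+\delta\ge h$, so this event has probability $\lesssim(\sigma/t)^q$ for every $q$. The other tail is symmetric. Hence

$$\|\tilde\zeta_{p,j}-z_j(p)\|_q\lesssim\sigma,\qquad F(0)\le p\le F(1).\tag{2.7}$$

*Step 2: independent groups.* Fix $x$ with $\bar x\ge A_0h$, where $A_0\ge16$ is a sufficiently large constant. Put $p=F(x)$, $v=p(1-p)\ge\theta\bar x/2$, and $J=[x-\bar x/2,x+\bar x/2]$.

Let $\mu$ equal $F$ on $J$ and continue along its tangent lines outside $J$. Let $\pi(t)$ be the value of $F$ at the point of $J$ nearest to $t$. On $J$, both $F$ and $1-F$ are at least $\theta\bar x/2$ and vary by at most $\Theta\bar x$. Therefore $\pi(1-\pi)\asymp v$ everywhere.

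Extend $x_i=(i-1)d$ to all $i\in\mathbb Z$ and set $Y_i=\mu(x_i)+Z_i$. Here the $Z_i$ are independent centered binomial proportions with parameters $(n,\pi(x_i))$, chosen so that $Y_i=\hat p_i$ for $x_i\in J$. Let $F_j^*$ be the interpolated isotonic fit to $(Y_i:i\equiv j\bmod r)$, and let $\zeta_j^*$ be its inverse on $\mathbb R$. The fit is well defined, with finite blocks, since the $Z_i$ are bounded and $\mu'\ge\theta$.

These $r$ fits are independent. Step 1 applies to them with right sides $C\sigma$, and with the interpolant $\mu_j$ of $\mu$ in place of $F_j$. We claim that, for every $q\ge1$,

$$\|\tilde F_j(x)-F_j^*(x)\|_2+\|\tilde\zeta_{p,j}-\zeta_j^*(p)\|_2\lesssim\sigma(\sigma/\bar x)^q.\tag{2.8}$$

Let $u_1,u_4$ be the extreme dosages of Group $j$ in $J$. Let $u_2$ be its last dosage not exceeding $x-\bar x/4$, and $u_3$ its first dosage not below $x+\bar x/4$. Then $u_2-u_1$ and $u_4-u_3$ are at least $\bar x/8$. By (2.6), outside an event of probability $\lesssim(\sigma/\bar x)^{4q}$, both fits differ from $F$ by less than $\theta\bar x/16$ at these four points.

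In that case, every block of either fit that meets $[u_2,u_3]$ lies in $J$. By the saddle point property, (1.2) may be restricted to $J$, so the two fits coincide on $[u_2,u_3]$. They cross the level $p$ there, so their inverses at $p$ coincide too. Hölder's inequality with the fourth moments from Step 1 gives (2.8).

*Step 3: the bias.* For a sequence $y=(y_l)_{l\in\mathbb Z}$, define $S_0(y)=0$ and $S_l(y)-S_{l-1}(y)=y_l$. Let $G_y$ be the greatest convex minorant of the points $(l,S_l(y))$. For each $u$, $-G_y(u)$ is a supremum of finite linear forms in $y$, namely the negatives of chords.

Let $\Psi$ be a convex functional formed from the $-G_y(u)$ by averaging and taking suprema. Let $Z,Z'$ be sequences of independent centered binomial proportions, each based on $n$ trials, whose parameters satisfy $|\pi_l'-\pi_l|\le\varepsilon\pi_l(1-\pi_l)$ with $0<\varepsilon\le1$. For deterministic sequences $\nu,\nu'$, whenever the expectations are finite,

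$$E\Psi(\nu'+Z')-E\Psi(\nu+Z)\le\varepsilon\Big\{E\Psi\Big(\nu+\frac{\nu'-\nu}{\varepsilon}+2Z\Big)-E\Psi(\nu+Z)\Big\}.\tag{2.9}$$

To see this, note that $[-\pi_l',1-\pi_l']\subset(1+\varepsilon)[-\pi_l,1-\pi_l]$. A centered law on two given points is unique, so the Bernoulli trials can be coupled, one at a time, to give $E[(1+\varepsilon)Z\mid Z']=Z'$. Jensen's inequality yields $E\Psi(\nu'+Z')\le E\Psi(\nu'+(1+\varepsilon)Z)$. Now use convexity and the identity

$$\nu'+(1+\varepsilon)Z=(1-\varepsilon)(\nu+Z)+\varepsilon\{\nu+(\nu'-\nu)/\varepsilon+2Z\}.$$

Take $\Psi(y)=R(y):=-G_y(0)\ge0$. Let $y$ list the $Y_i$ of one group, starting from any origin, and let $y'_l=y_{l-1}$. The fitted value at index $0$ satisfies

$$T_0-y_0=G_y(0)-G_y(-1)-y_0=R(y')-R(y).$$

Apply (2.9) to $y$ and $y'$, in both orders, with $\varepsilon=C_1\delta/v$. For large $C_1$ the condition on the parameters holds, and $\varepsilon\le1$ if $A_0$ is large. The increments of $\nu'-\nu$ are at most $B\delta^2$ in absolute value. So, for large $C_1$, the sequence $\alpha=\nu+(\nu'-\nu)/\varepsilon$ has increments at least $\theta\delta/2$.

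Subtracting the constant $(\alpha_0+\alpha_1)/2$ leaves $R$ unchanged and makes $S_l(\alpha)\ge\theta\delta l^2/4$ for all $l$. Since $R\le-\min_lS_l$, (2.5) gives $ER(\alpha+2Z)\lesssim(v/n)^{2/3}\delta^{-1/3}$. Multiplying by $\varepsilon$ and interpolating, we obtain

$$|EF_j^*(x)-F_j(x)|\lesssim M^{-2/3}v^{-1/3}.\tag{2.10}$$

The average of the $F_j^*(x)$ has variance $\lesssim\sigma^2/r$. Thus, for $\bar x\ge A_0h$,

$$\|\tilde F(x)-F(x)\|_2\lesssim\delta^2+M^{-2/3}\bar x^{-1/3}+(Nh)^{-1/2}+\sigma(\sigma/\bar x)^q.\tag{2.11}$$

*Step 4: proof of (a) and (c).* With $q=1$, the square of (2.11) integrates to at most $C\{\delta^4+1/(Nh)+1/M\}$. By (2.6), the region $\bar x<A_0h$ contributes at most

$$C\int_0^{A_0h}\Big(\delta^4+\sigma^2+\frac1{M(x+\delta)}\Big)dx\lesssim\delta^4+\frac{\log(1+kh)}M.$$

Since $kh=\max\{1,(k^2/n)^{1/3}\}$, we have $\log(1+kh)\asymp\log(2+k^2/n)$. This proves (a).

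For (c), $w=h^{4/5}\ge A_0h$ when $k$ is large. With $q=5$, the last term of (2.11) is at most $h^2$ for $\bar x\ge w$. So $[w,1-w]$ contributes $\lesssim h^4+1/(Nh)$. On $[0,w]$,

$$|\hat F-F|\le2|\tilde F(w)-F(w)|+|\tilde F(2w)-F(2w)|+Cw^2.$$

This interval therefore contributes $\lesssim w\{h^4w^{-2/3}+1/(Nh)\}+w^5\lesssim h^4+1/(Nh)$, and the right end is the same.

If $mN^{-1/5}\ge1$, then $r=r^*$ gives $h\asymp N^{-1/5}$. Otherwise $r^*=1$, $h\asymp1/m$, and $1/(Nh)\asymp1/n\le m^{-4}$. This proves (c).

*Step 5: proof of (b), interior terms.* Put $\rho=M^{-4/3}+\delta^5$. We show that

$$MISE(\tilde F)+C\rho\ \ge\ c\max\Big\{\frac1{Nh},\ \delta^4,\ \frac{\log(1+kh)}M\Big\}.\tag{2.12}$$

This suffices, because $\rho\le k^{-1/3}(1/M+\delta^4)$.

Consider Step 2 with $\bar x$ bounded below, and write one group as $y=\nu+Z$. Let $X=\sum_{l=1-\ell}^0Z_l$. Since $\sigma b-\theta\delta b^2/4\le\sigma^2/(\theta\delta)\le\ell\sigma/\theta$, we have for every $b\ge0$

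$$\sum_{l=1-\ell}^b(y_l-\nu_0-\sigma)\ge X-C\ell\sigma-\sup_{l\ge0}\big(|S_l(Z)|-\theta\delta l^2/4\big).$$

The supremum is independent of $X$. By (2.5) and (2.2), its mean is $\lesssim M^{-2/3}/\delta\le\ell\sigma$. The variable $X$ has standard deviation of order $\ell\sigma$ and is based on $n\ell\ge k^{2/3}$ trials. By the Berry–Esseen theorem, the right side above is nonnegative with probability at least $c$. Then $T_0\ge\nu_0+\sigma$ by (1.2).

Increasing events of independent variables are nonnegatively correlated (Harris (1960)). So the same bound holds at two adjacent dosages simultaneously with probability at least $c^2$. The lower tail is symmetric, and thus

$$P\big(\pm\{F_j^*(t)-\mu_j(t)\}\ge\sigma\big)\ge c\quad\text{for each sign and all }t.\tag{2.13}$$

Hence $\mathrm{Var}\,F_j^*(x)\gtrsim\sigma^2$. By independence and (2.8), $\mathrm{Var}\,\tilde F(x)\ge c\sigma^2/r-C\sigma^4$ on $[1/3,2/3]$. This gives the first term of (2.12).

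Next choose a compact interval $I\subset(0,1)$ on which $F''$ does not vanish. Let $\psi$ be a nonconstant, nondecreasing $C^2$ function with $\psi'$ supported in the interior of $F(I)$. On each cell $[t_i,t_{i+1}]\subset I$, the difference $F_j-F$ has the sign of $F''$ and size at least $c(x-t_i)(t_{i+1}-x)$. By (2.8) and (2.10),

$$\Big|\int_0^1\psi'(F(x))\{E\tilde F(x)-F(x)\}\,dx\Big|\ge c\delta^2-CM^{-2/3}.\tag{2.14}$$

The Cauchy–Schwarz inequality gives the second term of (2.12).

*Step 6: proof of (b), the left end.* Let $S_l$ now denote the partial sums of the errors of Group $j$, starting at $t_1=0$. Let $b=Ai$ for an integer $A\ge2$, and suppose that $2b\delta\le1/2$. The errors involved then have variances at least $c/n$. Using only the right ends $b$ and $2b$ in (1.2),

$$T_i\le F(t_{2b})+\min\Big(\frac{S_b}b,\frac{S_{2b}}{2b}\Big)+\sum_{u\in\{b,2b\}}\Big(\frac{2i|S_u|}{u^2}+\frac2u\max_{l<i}|S_l|\Big).$$

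The minimum has mean $-(4b)^{-1}E|2S_b-S_{2b}|\le-c(nb)^{-1/2}$, by the inequality $E|X|\ge(EX^2)^{3/2}/(EX^4)^{1/2}$. The last sum has mean $\lesssim A^{-1/2}(nb)^{-1/2}$. Fixing a large $A$ gives

$$ET_i\le F(0)+Ci\delta-c(ni)^{-1/2}.$$

The negative term dominates when $i\delta M^{1/3}$ is small. Take $i=\lceil x/\delta\rceil+2$, so that $t_i\ge x$ and $i\delta\le x+3\delta$. We obtain a constant $c_1\in(0,1)$ such that

$$E\tilde F_j(x)\le F(0)-c\{M(x+\delta)\}^{-1/2}\quad\text{if }\max(x,\delta)\le c_1M^{-1/3}.\tag{2.15}$$

If $\delta\le c_1M^{-1/3}$, average (2.15) over $j$ and integrate the squared bias over $[0,c_1h]$. This gives the third term of (2.12).

Suppose instead that $\delta>c_1M^{-1/3}$. Then $n\gtrsim k^2$, $\sigma\asymp n^{-1/2}\lesssim\delta$, and $kh\asymp1$. For any fixed $A$, the event $\mathcal E=\{\hat p_1\le F(0)-A\sigma\}$ has probability at least $c(A)>0$ when $k$ is large. The fits are nondecreasing in $\hat p_1$. Conditioning on $\mathcal E$ therefore cannot increase the mean of a nondecreasing function of the fits, and (2.6) gives

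$$E[(\tilde F_j(x)-F_j(x))_+\mid\mathcal E]\le C_2\sigma\qquad\text{for }x\le1/2.$$

The second dosages $t_2$ of the $r$ groups are $d,2d,\dots,rd$. Call a group *wide* if $t_2\ge\delta/2$; at least half of the groups are wide. Since $T_1\le\hat p_1$, a wide group satisfies, on $\mathcal E$,

$$\tilde F_j-F_j\le-A\sigma/2+W_j\ \text{ on }[0,\delta/4],\qquad W_j:=(T_2-F(t_2))_+,\quad E[W_j\mid\mathcal E]\le C_2\sigma.\tag{2.16}$$

Take $A=4(C_2+1)$. Then $E[\tilde F(x)-F(x)\mid\mathcal E]\le-\sigma+C\delta^2$ on $[0,\delta/4]$. Consequently $MISE(\tilde F)\ge c\delta\sigma^2-C\delta^5\ge c'/M-C\delta^5$. This completes (2.12). □

We next consider the effective dosage.

**Theorem 2.2.** *Assume (H).*

*(a) For all $m,n,r$, uniformly for $p$ in a compact subinterval of $(F(0),F(1))$ and with constants depending on that subinterval,*

$$|E\tilde\zeta_p-\zeta_p|\lesssim h^2+\sigma/r,\qquad E(\tilde\zeta_p-\zeta_p)^2\lesssim h^4+1/(Nh).\tag{2.17}$$

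*(b) If $F(0)>0$ and $F(1)<1$, then, with a constant depending also on these two values,*

$$MISE(\tilde\zeta)\lesssim\frac1{k^4}+\frac1{Nh}+\frac1{nk}.\tag{2.18}$$

*If, moreover, $F''$ is continuous and not identically zero, the reverse inequality holds for all $k\ge k_0(F)$.*

*(c) $MISE(\hat\zeta)\le MISE(\hat F)/\theta$. In particular, with $r=r^*$, $MISE(\hat\zeta)\lesssim m^{-4}+N^{-4/5}$ for all $m$ and $n$.*

*Proof.* Again we may take $k$ large.

(a) Use the construction of Step 2 at $x=\zeta_p$, with $\bar x\ge A_0h$. Index the groups by $i\in\mathbb Z$, periodically with period $r$. Write

$$f_0=f(x),\qquad \beta_i=E\zeta_i^*(p)-\zeta_p,\qquad \eta=h^2/v+\sigma/r.$$

We express $\beta_i$ as an increment of an expected supremum and sum over one period. Bounding the mean location of an extremum through expected suprema is an idea of Pimentel (2014), used for averaged estimates by Shi et al. (2018).

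Define

$$K(y)=\sup_{t\in\mathbb R}\Big\{-\int_{t-1}^tG_y(u)\,du\Big\},\qquad y^{(i)}_l=Y_{i+lr}-p,\qquad \Phi_i=EK(y^{(i)}).$$

For $y=y^{(i)}$, the integral has $t$-derivative $F_i^*(x_i+t\delta)-p$. Subtracting a constant $a$ from $y$ lowers the integral by $a(t-1/2)$. By convex conjugacy,

$$K(y^{(i)}-a)-K(y^{(i)})=\frac1\delta\int_0^a\{\zeta_i^*(p+u)-x_i-\delta/2\}\,du.\tag{2.19}$$

Shifting the index by one gives $K(y^{(i+r)})=K(y^{(i)})+Y_{i+r}-p$. Hence

$$\Phi_{i+r}-\Phi_i=\mu(x_{i+r})-p.\tag{2.20}$$

Choose $i_0$ with $x_{i_0}\le x<x_{i_0+1}$, and let $i_0\le i<i_0+r$. The means of $y_l^{(i+1)}$ and $y_l^{(i)}+f_0d$ differ by at most $Bd\delta(|l|+1)$. Apply (2.9) to $K$ with $\varepsilon=C_1d/v$, taking for $\nu+Z$ either $y^{(i+1)}$ or $y^{(i)}$.

In both cases $|\nu_0|\le\Theta\delta$ and $\nu_l\,\mathrm{sgn}(l)\ge\theta\delta|l|-\Theta\delta$. For large $C_1$ it follows that

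$$S_l\big(\nu+(\nu'-\nu)/\varepsilon\big)\ge\theta\delta l^2/8-C\delta\qquad\text{for all }l.$$

Also $-y_1/2\le K(y)\le-\min_lS_l(y)$, where the first bound comes from $t=1$. By (2.5), the braces in (2.9) are at most $C(\delta+n^{-2/3}\delta^{-1/3})$. Therefore

$$EK(y^{(i)}+f_0d)\le\Phi_{i+1}+\frac{Ch^2}{rv},\qquad EK(y^{(i+1)}-f_0d)\le\Phi_i+\frac{Ch^2}{rv}.\tag{2.21}$$

We also need the following bound, for $p-f_0d\le a\le a'\le p+f_0d$:

$$E\{\zeta_i^*(a')-\zeta_i^*(a)\}\ge(a'-a)/f_0-C\eta.\tag{2.22}$$

Let $W$ be the largest value of $|F_i^*-\mu|$ at the dosages of the group within distance $(3+\Theta/\theta)\delta$ of $x$. There are boundedly many of these, so $EW\lesssim\sigma$. If $W\le\theta\delta$, both levels are crossed between these dosages, where the slope of $F_i^*$ is at most $f_0+C\delta+2W/\delta$. Thus

$$\zeta_i^*(a')-\zeta_i^*(a)\ge\frac{a'-a}{f_0}\{1-C(\delta+W/\delta)\}.$$

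If $W>\theta\delta$ and $C\ge1/\theta$, this inequality still holds, since its right side is nonpositive. Taking expectations and using $(a'-a)/f_0\le2d=2\delta/r$ proves (2.22).

Now put

$$g_i=x_i+\frac{\delta+d}2-\zeta_p-\frac r{f_0}(\Phi_{i+1}-\Phi_i).$$

By (2.19) and (2.22),

$$\begin{aligned}EK(y^{(i)}+f_0d)-\Phi_i&\ge-\frac{f_0}r\Big\{\beta_i+\zeta_p-x_i-\frac{\delta+d}2+C\eta\Big\},\\ EK(y^{(i+1)}-f_0d)-\Phi_{i+1}&\ge\frac{f_0}r\Big\{\beta_{i+1}+\zeta_p-x_i-\frac{\delta+d}2-C\eta\Big\}.\end{aligned}$$

With (2.21), these give $\beta_i\ge g_i-C\eta$ and $\beta_{i+1}\le g_i+C\eta$. By (2.20), the $g_i$ telescope:

$$\frac1r\sum_{i=i_0}^{i_0+r-1}g_i=x_{i_0+r}-\zeta_p-\frac{\mu(x_{i_0+r})-p}{f_0}=O(\delta^2).$$

The sequence $\beta_i$ is periodic. Its increments are at most $C\eta$ and sum to zero over a period. We conclude that

$$\Big|\frac1r\sum_{j=1}^r\beta_j\Big|\lesssim\eta,\qquad\frac1r\sum_{j=1}^r|\beta_{j+1}-\beta_j|\lesssim\eta.\tag{2.23}$$

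Combining this with (2.7), (2.8) and the independence of the $\zeta_j^*$ gives

$$\begin{aligned}|E\tilde\zeta_p-\zeta_p|&\lesssim\eta+\sigma^2/\bar x,\\ \|\tilde\zeta_p-\zeta_p\|_2&\lesssim h^2/v+(Nh)^{-1/2}+\sigma^2/\bar x.\end{aligned}\tag{2.24}$$

Since $\sigma\le h$, (a) follows.

(b) Here $v$ is bounded below. Integrate the square of the second bound in (2.24) over $\bar x\ge A_0h$, using $dp\le\Theta\,dx$. By (2.7), the remaining values of $p$ contribute $\lesssim h(\sigma^2+\delta^4)$. As $h\sigma^2=1/M$ and $h^4\le\delta^4+1/M$, this proves (2.18).

For the reverse inequality we establish (2.12) for $\tilde\zeta$, with the logarithm removed.

Applying (2.13) at $t=z_j(p)\pm\sigma/(2\Theta)$ shows that $\zeta_j^*(p)$ falls at least $\sigma/(2\Theta)$ to either side of $z_j(p)$ with probability at least $c$. So, for $\bar x$ bounded below,

$$\mathrm{Var}\,\zeta_j^*(p)\gtrsim\sigma^2.\tag{2.25}$$

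This gives the term $1/(Nh)$ as before.

With $\psi$ as in (2.14), Fubini's theorem gives

$$\int\psi'(p)(\zeta_p-\tilde\zeta_{p,j})\,dp=\int_0^1\{\psi(\tilde F_j(x))-\psi(F(x))\}\,dx.$$

By Taylor's formula and (2.6), the mean of the right side is

$$\int_0^1\psi'(F)(E\tilde F_j-F)\,dx+O(M^{-2/3}+\delta^4).$$

Averaging over $j$ and using (2.14) gives the term $\delta^4$.

It remains to obtain $1/M$. Suppose first that $\delta\le c_1M^{-1/3}$, so that $h=\sigma=M^{-1/3}$. At $x=c_1h$, (2.15) and (2.6) give $E\{F(0)-\tilde F_j(x)\}\ge ch$ and $\|\tilde F_j(x)-F(0)\|_2\lesssim h$. By Cauchy–Schwarz, $P(\tilde F_j(x)<F(0))\ge c$. Hence $E\tilde\zeta_p\ge c_2h$ for all $p\ge F(0)$, with some $c_2>0$. For $p\le F(0)+\theta c_2h/2$ the bias is at least $c_2h/2$, so $MISE(\tilde\zeta)\gtrsim h^3=1/M$.

Suppose next that $\delta>c_1M^{-1/3}$. Let $F(0)\le p\le F(0)+\theta\delta/64$, so that $z_j(p)\le\delta/64$. Use the event $\mathcal E$ of Step 6 with $A\ge8C_2$, and put $\Delta=\min\{\delta/8,A\sigma/(4\Theta)\}$.

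For a wide group, $W_j\le A\sigma/4$ with conditional probability at least $1/2$. Then (2.16) gives $\tilde\zeta_{p,j}\ge z_j(p)+\Delta$. For every group, (2.7) and monotonicity in $\hat p_1$ give

$$E[(z_j(p)-\tilde\zeta_{p,j})_+\mid\mathcal E]\le\min(\delta/64,C_3\sigma).$$

This is at most $\Delta/8$ if also $A\ge32\Theta C_3$. Thus $E[\tilde\zeta_p-\zeta_p\mid\mathcal E]\ge\Delta/8-C\delta^2$. Since $\Delta\gtrsim\sigma$, integration over $p$ gives $MISE(\tilde\zeta)\ge c/M-C\delta^5$.

(c) Let $I_p$ be the open interval with ends $\zeta_p$ and $\hat\zeta_p$. Then

$$(\hat\zeta_p-\zeta_p)^2=2\int_{I_p}|x-\zeta_p|\,dx\le\frac2\theta\int_{I_p}|F(x)-p|\,dx.$$

If $x\in I_p$, then $p$ lies between $F(x)$ and $\hat F(x)$. Integrating over $p$ and changing the order of integration gives the bound $\theta^{-1}\int_0^1(\hat F-F)^2dx$. □

The last result concerns confidence intervals. With $\tilde\zeta_{p,r+1}=\tilde\zeta_{p,1}$, define the successive difference estimate of variance (cf. von Neumann (1941))

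$$\hat s^2=\frac1{2r^2}\sum_{j=1}^r(\tilde\zeta_{p,j+1}-\tilde\zeta_{p,j})^2.\tag{2.26}$$

**Theorem 2.3.** *Assume (H), and fix $p\in(F(0),F(1))$. Consider any sequence of triples $(m,n,r)$ with $r\to\infty$ and $Nh^5=O(1)$.*

*(a) $\hat s^2$ is of exact order $1/(Nh)$ in probability, and*

$$(\tilde\zeta_p-E\tilde\zeta_p)/\hat s\xrightarrow{\mathcal L}N(0,1).$$

*(b) If $Nh^5\to0$, then*

$$(\tilde\zeta_p-\zeta_p)/\hat s\xrightarrow{\mathcal L}N(0,1).$$

*Proof.* Constants may now depend on $p$. The assumptions imply $h\to0$, so that $k\to\infty$. They also imply $h^2=O(\sigma/\sqrt r)$, so that $\eta=o(\sigma)$.

(a) The variables $X_j=\zeta_j^*(p)$ are independent. By (2.7) and (2.25), $\|X_j-\zeta_p\|_4\lesssim\sigma$ and $\mathrm{Var}\,X_j\asymp\sigma^2$. Their average $\bar X$ therefore has variance $s^2\asymp\sigma^2/r\asymp1/(Nh)$. Lyapunov's fourth moment ratio is $O(1/r)$, so $(\bar X-E\bar X)/s$ is asymptotically $N(0,1)$.

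Let $s_*^2$ be (2.26) computed from the $X_j$. By (2.23) and $|\beta_j|\lesssim\sigma$,

$$Es_*^2=s^2+\frac1{2r^2}\sum_{j=1}^r(\beta_{j+1}-\beta_j)^2=s^2+O(\sigma\eta/r)=s^2(1+o(1)).$$

Each summand of $s_*^2$ is independent of all the others except its two neighbors. So $\mathrm{Var}(s_*^2)\lesssim\sigma^4/r^3=o(s^4)$, and $s_*/s\to1$ in probability.

Finally, $\hat s$ is a seminorm in $(\tilde\zeta_{p,j})_j$. Hence (2.8) with $q=2$ gives

$$\|\tilde\zeta_p-\bar X\|_2+\|\hat s-s_*\|_2\lesssim\sigma^3\le h^3=o(s).$$

This proves (a).

(b) By (2.17), $|E\tilde\zeta_p-\zeta_p|/s\lesssim(Nh^5)^{1/2}+r^{-1/2}\to0$. □

**Remark 2.1.** Suppose that $F$ satisfies (H), is $C^2$ and nonlinear, and has $0<F(0)<F(1)<1$. Let $m$ be large. Theorems 2.1 and 2.2 then give the order of the smallest MISE over all $r$ with $k\ge k_0(F)$. Indeed, $1/(Nh)=\min\{k,(nk)^{1/3}\}/N$ increases with $k$, while the other terms of (2.4) and (2.18) decrease. Balancing them subject to $k\le m-1$, with $\Lambda=\log(2+m/n)$, yields the following orders.

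| Design | Best $k$ | $MISE(\tilde F)$ | $MISE(\tilde\zeta)$ |
|---|---|---|---|
| $m\le n^{1/4}$ | $m$ | $m^{-4}$ | $m^{-4}$ |
| $n^{1/4}\le m\le n^{2/3}$ | $N^{1/5}$ | $N^{-4/5}$ | $N^{-4/5}$ |
| $n^{2/3}\le m\le n$ | $m^{1/2}$ | $n^{-1}m^{-1/2}$ | $n^{-1}m^{-1/2}$ |
| $m\ge n$ | $(N\Lambda)^{3/4}/n$ for $\tilde F$; $N^{3/4}/n$ for $\tilde\zeta$ | $N^{-3/4}\Lambda^{1/4}$ | $N^{-3/4}$ |

With $r=r^*$, the corrected estimates $\hat F$ and $\hat\zeta$ have MISE $O(N^{-4/5})$ in each of the last three rows.

**Remark 2.2.** Bhattacharya and Lin (2010) take $r\asymp(m^4/n)^{1/5}$, so that $k\asymp N^{1/5}$. For the curves of Remark 2.1, both MISEs are then at least

$$c/(nk)\asymp N^{-4/5}(m^3/n^2)^{1/5}.$$

Thus the restriction $m=O(n^{2/3})$ in their theorem for $\tilde\zeta$ is necessary, and it is needed for $\tilde F$ as well. On compact subintervals of the interior, (2.11) and (2.17) show that the uncorrected estimates with $r=r^*$ have integrated squared error of mean $O(N^{-4/5})$ whenever $m\gtrsim n^{1/4}$.

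**Remark 2.3.** If $m/n^{1/4}\to\infty$, then $r^*\to\infty$, and Theorem 2.3(a) holds with $r=r^*$ at the rate $N^{2/5}$. Part (b) holds with $r=\lfloor\gamma r^*\rfloor$ for any $\gamma\to0$ such that $\gamma r^*\to\infty$. In that case $\gamma N^{-1/5}\lesssim h\lesssim\gamma^{1/3}N^{-1/5}$. Hence the usual Normal intervals based on $\tilde\zeta_p$ and $\hat s$ are asymptotically valid, with length $O_p(\gamma^{-1/2}N^{-2/5})$, even for $n=1$. Our proofs use equidistant dosages, equal sample sizes and a nonrandom $r$; they do not cover the bootstrap choice of $r$.
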